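\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}
\usepackage{bbm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\title{Link Asymmetry in Random Media Access and a $\sqrt n$ Frame Length Threshold for Average Consensus in Random Convoys}
\author{Claude}
\date{Autonomous unpublished manuscript}
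\maketitle

\begin{abstract}
We consider $n$ wireless nodes along a road which run linear average consensus with a constant gain over framed slotted ALOHA with $m$ slots per frame. The headways are i.i.d.\ and bounded above and away from zero. Their law has infinite support, which may be arbitrarily narrow. Reception follows the SINR model with equal powers, thermal noise, a fixed threshold and Nakagami fading of integer shape, independently from frame to frame. First, we prove that the rescaled logarithm of the nodes' influence on the agreement value converges to a Brownian motion along the convoy. Second, we derive the consequences for consensus. If $m=o(\sqrt n)$, the mean square relaxation time at the best gain is $n^2\exp(\Theta(\sqrt n/m))$ frames in probability. The exponent has an explicit limit law, which does not depend on how the outages within a frame are correlated. For gains below a fixed constant, the computed center of the convoy is then asymptotically arcsine distributed, and it is consistent if and only if $m/\sqrt n\to\infty$. Joint optimization of gain and frame length gives $m$ of order $\sqrt n$ and a time of order $n^{5/2}$ slots. With symmetrized link probabilities, or exactly equal spacing on a line, order $n^2$ slots suffice.
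\end{abstract}

\section{Introduction}
Distributed control of vehicles and sensors relies on broadcast messages, many of which are lost to fading and interference. To predict the control performance, one has to know which features of the radio channel may be simplified.

Schneider and Frey \cite{SF} examined this question for average consensus over framed slotted ALOHA. They computed the outage correlations of a fixed deployment and evaluated their effect on a six node example. Their framework is meant for the joint optimization of control and network parameters, and they ask how far the simpler model with uncorrelated outages is sufficient. They also note that the two directions of a link have different loss rates, and set aside the resulting error in the agreement value.

In this work we answer these questions for long random convoys, a natural geometry for the IEEE 802.11p setting of \cite{SF}. The decisive feature turns out to be the asymmetry. Interference is measured at the receiver, so a node with a close neighbor hears worse than it is heard. On a single link this is an effect of order $1/m$, where $m$ is the number of slots per frame. However, we show that these effects accumulate along the convoy like the steps of a random walk, and that they enter the performance through an exponential.

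For $n$ nodes with bounded, non-degenerate i.i.d.\ headways, and under the physical model of Section~\ref{sec:def}, we obtain the following results.
\begin{itemize}
\item For $m=o(\sqrt n)$ the best constant gain gives a relaxation time of $n^2\exp(\Theta(\sqrt n/m))$ frames. For a fixed frame length, arbitrarily small randomness in the spacing thus turns $n^2$ into $e^{\Theta(\sqrt n)}$.
\item The exponent is asymptotically the same for every correlation structure within a frame. At this level the uncorrelated model is sufficient, whereas the symmetrized model is not.
\item All but a vanishing part of the weight in the expected agreement value lies on $O(m^2\log^3 n)$ nodes. If the nodes average their positions with a small gain and $m=o(\sqrt n)$, the result follows the arcsine law, whose density is smallest at the true center.
\item For a fixed slot duration, the jointly optimal frame length is of order $\sqrt n$ and the optimal time is of order $n^{5/2}$ slots. This is so although each node receives only a bounded expected number of packets per frame.
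\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:def} fixes notation and model. In Section~\ref{sec:asym} we describe how link asymmetry accumulates. Section~\ref{sec:cons} applies this to speed, accuracy and parameter choice, and Section~\ref{sec:concl} concludes. All proofs are given in the Appendix.

\section{Related work}\label{sec:related}
We use the model and the performance measure of \cite{SF}. The measure is the $L^2$-joint spectral radius \cite{Ogura}, cf.\ also \cite{FZ}, and the outage probabilities go back to \cite{TV}. These works do not treat the large network limit of consensus under SINR losses.

Scaling laws for consensus under interference are derived in \cite{Vanka} for scheduled access with bidirectional links. They are polynomial in $n$. For random broadcasts and packet losses, \cite{FF,FH,FH2} show that the error of the agreement value vanishes in large networks. These results concern symmetric networks or, more generally, updates that preserve the average in expectation. Frasca and Hendrickx \cite[Sec.~4]{FH} point out that the distribution of the final value had not been studied without this property. We find its limit for random convoys. Our bound on the channel-induced fluctuation of the final value adapts their idea of comparing it with the decrease of the disagreement, using a weighted variance as in \cite{TN}.

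The mechanism behind our results is that of Sinai's walk \cite{Sinai,Golosov}, a nearest neighbor chain on $\Z$ whose invariant measure is the exponential of a random walk. Its small eigenvalues are related to barrier heights in \cite{BF}, and its weak disorder scaling is studied in \cite{Seignourel}. Closest to our setting is the work of Bolthausen and Goldsheid \cite{BG}. They prove Sinai behavior for recurrent walks on strips, and hence for bounded jumps, in i.i.d.\ environments that are not supported on a certain algebraic set. Recurrent walks on strips can also be diffusive \cite{DG}, so asymmetry alone does not imply a slowdown.

These theorems do not cover the wireless model. Its links have unbounded range, and each link probability depends on all node positions, with only polynomial decay. The probabilities are prescribed by the physical layer and cannot be assumed generic. Moreover, optimizing the frame length requires estimates that are uniform in $m$, and a spectral estimate for non-reversible chains that loses no power of $n$. Supplying these is the technical contribution of this work.

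\section{Definitions and model assumptions}\label{sec:def}
\subsection{Notation}
We write $\jb{x}=1+|x|$, and $\one$ for the all-ones vector. Convergence in distribution is denoted by $\Rightarrow$, and $B$ is a standard Brownian motion on $[0,1]$. The statement $A_n=\Theta_P(a_n)$ means that $A_n/a_n$ and $a_n/A_n$ are bounded in probability. The \emph{barrier} of a vector $v$, or of a continuous function on $[0,1]$, is
\[
H(v)=\max_{s\le t\le u}\bigl(\min(v_s,v_u)-v_t\bigr).
\]
It is positively homogeneous and $2$-Lipschitz in the supremum norm.

Positive constants $c,C$ may change from line to line. They depend only on the fixed data introduced below, namely $\alpha,\theta,N,M$ and the laws of headways and offsets. In particular they do not depend on $n$, on $m$ or on the realization of the deployment.

\subsection{Deployment}
Node $i$ is located at $(\xi_i,y_i)\in\R\times\R^2$. The \emph{headways} $g_i=\xi_{i+1}-\xi_i$ are i.i.d.\ with values in an interval $[g_-,g_+]\subset(0,\infty)$, and the support of their law is an infinite set. A uniform law on an arbitrarily short interval is an example. The lateral offsets $y_i$ are i.i.d., bounded and independent of the headways. They may describe several lanes or be zero.

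We call $\omega=(\omega_i)_{i\in\Z}$, $\omega_i=(g_i,y_i)$, the \emph{deployment} and write $\bP,\bE$ for its law and expectation. It is drawn once and then stays fixed. The convoy consists of the nodes $1,\dots,n$ with $n\ge3$. The distance $r_{ab}$ of two nodes satisfies $c|a-b|\le r_{ab}\le C|a-b|$.

\subsection{Physical layer model}
All nodes use the same power, normalized so that the mean received power at distance $r$ is $r^{-\alpha}$ with $\alpha\ge2$. The fading gains $F_{ba}$ of the ordered pairs are independent Gamma variables with mean one and integer shape $M\ge1$. Their tail function is
\[
G(x)=e^{-Mx}\sum_{j=0}^{M-1}\frac{(Mx)^j}{j!}.
\]
In each frame, every node $i$ transmits in an independent, uniformly chosen slot $S_i\in\{1,\dots,m\}$, where $m\ge2$. With noise $N>0$ and threshold $\theta>0$, half-duplex reception of node $b$ at node $a$ is indicated by
\[
Y_{ba}=\ind(S_a\ne S_b)\cdot\ind\Bigl(F_{ba}r_{ab}^{-\alpha}\ge\theta\Bigl(N+\sum_{\nu\ne a,b}\ind(S_\nu=S_b)F_{\nu a}r_{a\nu}^{-\alpha}\Bigr)\Bigr).
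\]
Different frames are independent. The symbols $\Pr,\E$ refer to the channel, given the deployment.

When $m$ varies we keep $\theta$, and hence the slot duration, fixed. The numerical example in \cite{SF} instead ties $\theta$ to $m$. For constant $m$ the two conventions do not differ.

\section{Link asymmetry due to media access}\label{sec:asym}
Put $p=1/m$. Then $\E Y_{ba}=(1-p)\,q(a,b)$, where
\begin{equation}\label{eq:q}
q(a,b)=\E\,G(t_{ab}+\Xi_{ab}),\qquad t_{ab}=\theta Nr_{ab}^\alpha,\qquad
\Xi_{ab}=\theta r_{ab}^\alpha\sum_{\nu\ne a,b}\chi_\nu F_{\nu a}r_{a\nu}^{-\alpha},
\end{equation}
and the $\chi_\nu$ are independent Bernoulli variables with parameter $p$. The first argument of $q$ is the receiver. The noise term $t_{ab}$ is symmetric in $a$ and $b$, while the interference term $\Xi_{ab}$ is not.

Let $\pi$ be the stationary law of the Markov chain on $\{1,\dots,n\}$ with jump rates $q(a,b)$. We call its entries the \emph{weights}, since the expected agreement value will be the $\pi$-weighted mean of the initial data. Define the \emph{potential}
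\[
V_i=\log(\pi_i/\pi_1),
\]
and let $\bar V\in C[0,1]$ interpolate the values $V_i$ linearly at the points $(i-1)/(n-1)$. Symmetric links would give $V=0$. The chain is not reversible in general, so there is no product formula for $\pi$.

\begin{thm}[Brownian potential]\label{thm:pot}
There are numbers $\sigma_m$ with $c/m\le\sigma_m\le C/m$ for all $m\ge2$ such that the following holds as $n\to\infty$.
\begin{enumerate}[\normalfont(a)]
\item For every deterministic sequence $m=m_n$ we have $\bar V/(\sigma_m\sqrt n)\Rightarrow B$ in $C[0,1]$.
\item For every such sequence, with probability tending to one, some set of at most $Cm^2\log^3n$ nodes has total weight at least $1-1/n$.
\item If $m=m_n(\omega)\ge2$ is any measurable function of the deployment, then $m\bar V/\sqrt n$ is tight in $C[0,1]$ and $mH(V)=\Theta_P(\sqrt n)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendices~\ref{app:pert}--\ref{app:pot}.
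\end{proof}

\begin{rem}
The bound $\sigma_m\ge c/m$ says that the asymmetries of consecutive links do not cancel. It holds without exceptional parameter values. We prove it by continuing the headways analytically, far outside the support of their law, to a periodic pattern whose drift can be computed.
\end{rem}

\section{Application to Average Consensus}\label{sec:cons}
\subsection{Discrete probabilistic average consensus}
A \emph{link model} is an array $W=(W_{ba})_{a\ne b}$ of Bernoulli variables with $\E W_{ba}=\E Y_{ba}$. Its joint law is otherwise arbitrary and may depend measurably on $n$, $m$ and $\omega$. The two models compared in \cite{SF} are the physical one, $W=Y$, and the uncorrelated one, $W=Z$, whose entries we take to be independent. With independent copies $W^{(k)}$ and a gain $\varepsilon>0$, the protocol is
\[
x_{k+1}=x_k-\varepsilon L^{W^{(k)}}x_k,\qquad (L^Wf)_a=\sum_{b\ne a}W_{ba}(f_a-f_b).
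\]
Since $\pi^T\E L^W=0$, the sequence $\pi^Tx_k$ is a martingale.

\subsection{Performance measure}
Let $\Pi=I_n-\one\one^T/n$. The $L^2$-joint spectral radius is the asymptotic decay factor of the root mean square disagreement \cite{SF,Ogura},
\[
r_2(W,\varepsilon)=\lim_{k\to\infty}\max_{\|x_0\|\le1}\bigl(\E\|\Pi x_k\|^2\bigr)^{1/(2k)}.
\]
The \emph{relaxation time} at the best gain, counted in frames, is
\[
T=\inf\Bigl\{\frac1{1-r_2(W,\varepsilon)}:\ \varepsilon>0,\ r_2(W,\varepsilon)<1\Bigr\}.
\]
Counted in slots it is $mT$. The gain may be tuned with full knowledge of the deployment, and the update matrices need not be nonnegative. The next theorem bounds $T$ in terms of the potential. Let $\Omega_\eta=\max_{|i-j|\le\eta n}|V_i-V_j|$.

\begin{thm}[Performance bounds]\label{thm:bounds}
There is a constant $\varepsilon_0>0$ such that for every deployment, every $m\ge2$, every link model and every $\eta\in[2/n,1)$,
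\[
c\,\eta^6n^2e^{H(V)-6\Omega_\eta}\ \le\ T\ \le\ \frac1{1-r_2(W,\varepsilon_0)}\ \le\ C\,n^2e^{H(V)}.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:bounds}.
\end{proof}

\subsection{Effects of the frame length}
We now state the main results. The first one concerns speed.

\begin{thm}[Relaxation time and joint optimization]\label{thm:time}
For any choice of link models the following holds as $n\to\infty$. In {\normalfont(a)} and {\normalfont(b)} the sequence $m=m_n\ge2$ is deterministic.
\begin{enumerate}[\normalfont(a)]
\item If $m=o(\sqrt n)$, in particular if $m$ is constant, then
\[
\frac{\log(T/n^2)}{\sigma_m\sqrt n}\Rightarrow H(B),\qquad\text{where}\quad
\bP(H(B)\ge h)=4\sum_{j\ge1}(-1)^{j-1}j\,\erfc(\sqrt2\,jh),\quad h>0 .
\]
The limit is almost surely positive.
\item If $\liminf m/\sqrt n>0$, then $T=\Theta_P(n^2)$.
\item If gain and frame length are both optimized for the given deployment, then
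\[
\min_{m\ge2}\,mT=\Theta_P(n^{5/2}),
\]
and the smallest and the largest minimizing frame length are $\Theta_P(\sqrt n)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:time}.
\end{proof}

The second result concerns accuracy. We take the task named in \cite{SF}, agreement on the center of the formation. Node $i$ starts from its relative position $(\xi_i-\xi_1)/(\xi_n-\xi_1)$, so the true average tends to $1/2$.

\begin{thm}[Agreement value]\label{thm:value}
Let $W=Y$ or $W=Z$, let $0<\varepsilon\le\varepsilon_0$, and let $m=m_n\ge2$ be deterministic. For each $n$ and each deployment, all states converge in mean square to a common value $x_\infty$. As $n\to\infty$, under the joint law of deployment and channel:
\begin{enumerate}[\normalfont(a)]
\item If $m=o(\sqrt n)$, then $x_\infty$ converges in distribution to the arcsine law on $[0,1]$.
\item If $\sigma_m\sqrt n\to\Lambda\in[0,\infty)$, then
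$x_\infty\Rightarrow\int_0^1te^{\Lambda B_t}dt\big/\int_0^1e^{\Lambda B_t}dt$.
\end{enumerate}
In particular, $x_\infty\to1/2$ in probability if and only if $m/\sqrt n\to\infty$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:value}.
\end{proof}

\begin{rem}\label{rem:main}
Details on the following points are given in Appendix~\ref{app:rem}.
\begin{enumerate}[\normalfont(i)]
\item The relaxation times of any two link models differ by a factor of at most $Cn^6$. In contrast, the symmetrized model described in \cite[Sec.~V-B]{SF}, with success probabilities $(\E Y_{ab}+\E Y_{ba})/2$, has $cn^2\le T\le Cn^2$ for all $m$. For constant $m$ it is therefore off by a factor $e^{\Theta_P(\sqrt n)}$.
\item Equally spaced nodes on a line also have $cn^2\le T\le Cn^2$ for all $m$. The slowdown cannot be seen on this regular deployment.
\item Individual constant gains $\varepsilon_a>0$ do not remove the slowdown for constant $m$. Whenever they give $r_2<1$, we still have $1/(1-r_2)\ge cn^{-3}e^{H(V)}$.
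\item Knowledge of the loss rates in both directions does remove it. If node $a$ keeps a packet from $b$ only with probability $\min(1,q(b,a)/q(a,b))$, the weights become uniform and $T\le Cn^2$ for all $m$.
\end{enumerate}
\end{rem}

\section{Conclusion}\label{sec:concl}
For random convoys under framed slotted ALOHA, the speed and the accuracy of average consensus both change at a frame length of order $\sqrt n$. Below this threshold the performance is governed by a Brownian potential built up from small link asymmetries. Outage correlation does not affect the leading order of the exponent, whereas symmetrizing the links or making the spacing regular removes the effect altogether.

The results are asymptotic. We have not evaluated $\sigma_m$ numerically, so we make no claim about the convoy length at which the effect becomes visible for given radio parameters. Our proofs use the one-dimensional geometry, bounded headways and positive noise. Poisson convoys, purely interference limited links and planar deployments remain open.

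\appendix
We first show that the increments of the potential depend only weakly on distant links, and then that they depend only weakly on distant nodes. Next we prove that they do not cancel, which leads to Theorem~\ref{thm:pot}. The last four subsections deal with consensus. Throughout, $e_{ab}$ stands for $e^{-c(a-b)^2}$. By decreasing $c$, it absorbs polynomial and exponential factors in $|a-b|$ up to a constant.

\subsection{Perturbation of the weights}\label{app:pert}
Let $I$ be a finite integer interval with at least two points, and let $0\le p\le1$. Rates $q(a,b)\ge0$, for $a\ne b$ in $I$, are called \emph{$p$-admissible} if
\[
q(a,a\pm1)\ge\delta,\qquad q(a,b)\le Ae^{-\kappa(a-b)^2},\qquad |q(a,b)-q(b,a)|\le pAe^{-\kappa(a-b)^2}.
\]
For $p=1$ the last condition is automatic, and we say \emph{admissible}. In this subsection constants depend only on $\delta,A,\kappa>0$. Write $(Lf)_a=\sum_bq(a,b)(f_a-f_b)$, let $\pi$ be the stationary law, and put $h_k(q)=\log(\pi_{k+1}/\pi_k)$.

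The balance equation at $a$ gives $\delta\pi_{a\pm1}\le C\pi_a$, hence
\begin{equation}\label{eq:harnack}
\pi_b\le e^{C|a-b|}\pi_a .
\end{equation}
The reversed rates $q^*(a,b)=\pi_bq(b,a)/\pi_a$, with operator $L^*$, are therefore admissible with other constants.

\begin{lem}\label{lem:osc}
Let $q$ be admissible, let $b\in I$, and let $f:I\to[0,1]$ satisfy $(Lf)_x=0$ for all $x>b$. Then the oscillation $o(k)$ of $f$ on $\{x\in I:x\ge k\}$ is at most $e^{-c(k-b)}$.
\end{lem}
\begin{proof}
The jump chain moves to a prescribed neighbor with probability at least some $\delta_0>0$. Start it at $x\ge k$ and stop it when it first occupies a site $\le k$. The expected number of visits to $k+j$ before stopping is at most $\delta_0^{-j}$, since after each visit the chain may walk straight down to $k$. For $r\ge1$, it thus stops at $k-r$ with probability at most
\[
C\sum_{j\ge1}\delta_0^{-j}e^{-\kappa(j+r)^2}\le Ce^{-\kappa r^2}.
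\]
Choose $R$ so that this overshoot exceeds $R$ with probability at most $1/2$. Applying this at level $k+R$ and then walking straight down shows that the chain stops exactly at $k$ with probability at least $\beta=\delta_0^R/2$.

The claim is trivial for $k\le b$. Let $k>b$ and $x,x'\ge k$. Couple the two stopping positions so that both equal $k$ with probability at least $\beta$, and let $r$ be the larger overshoot. Optional stopping and induction on $k$ give
\[
|f_x-f_{x'}|\le\E[o(k-r);\,r\ge1]\le e^{-c(k-b)}\bigl(1-\beta+\E[e^{cr}-1]\bigr).
\]
By the tail bound on $r$, the bracket is at most one if $c$ is small.
\end{proof}

\begin{lem}\label{lem:resp}
Let $q,q'$ be $p$-admissible and $\Delta=q'-q$. Then $|h_k(q)|\le Cp$ and
\[
|h_k(q')-h_k(q)|\le\sum_{a<b}e^{C|a-b|-c|a-k|}\bigl(|\Delta(a,b)-\Delta(b,a)|+p|\Delta(b,a)|\bigr).
\]
\end{lem}
\begin{proof}
The segment from $q$ to $q'$ consists of $p$-admissible rates. At a point of this segment, let $u$ be the derivative of $\log\pi$. Differentiating the balance equations yields
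\[
\pi_x(L^*u)_x=\sum_{a<b}j_{ab}\bigl(\ind(x=b)-\ind(x=a)\bigr),\qquad j_{ab}=\pi_a\Delta(a,b)-\pi_b\Delta(b,a).
\]
Let $f^{ab}_x$ be the probability that the reversed chain started at $x$ hits $b$ before $a$. The vector $\pi_x(L^*f^{ab})_x$ vanishes outside $\{a,b\}$ and sums to zero. Hence it equals $\gamma_{ab}(\ind(x=b)-\ind(x=a))$, where
\[
\gamma_{ab}=\pi_a\sum_xq^*(a,x)f^{ab}_x\ge\pi_ae^{-C|a-b|}.
\]
It follows that $u-\sum_{a<b}j_{ab}f^{ab}/\gamma_{ab}$ is constant. Lemma~\ref{lem:osc} and its mirror image, applied to $q^*$, give $|f^{ab}_{k+1}-f^{ab}_k|\le e^{C|a-b|-c|a-k|}$. So the derivative of $h_k$ satisfies
\begin{equation}\label{eq:der}
|u_{k+1}-u_k|\le\sum_{a<b}e^{C|a-b|-c|a-k|}\Bigl|\Delta(a,b)-\frac{\pi_b}{\pi_a}\Delta(b,a)\Bigr|.
\end{equation}
First integrate \eqref{eq:der} from the symmetrization of $q$, for which $h=0$, to $q$. With \eqref{eq:harnack} this proves $|h_k(q)|\le Cp$. Consequently $|\pi_b/\pi_a-1|\le pe^{C|a-b|}$ for all $p$-admissible rates. Insert this in \eqref{eq:der} and integrate from $q$ to $q'$.
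\end{proof}

We mostly use the lemma in the following form. If the bracket is $O(p\jb{a-\nu}^{-2}e_{ab})$ for some $\nu$, then $h_k$ changes by $O(p\jb{k-\nu}^{-2})$.

\subsection{Dependence on the deployment}\label{app:dep}
Let $q^I_p$ be the rates \eqref{eq:q} for the node set $I$ and an arbitrary $p\in[0,1/2]$. We let each $\omega_\nu$ range over the product of $[g_-,g_+]$ and a closed disc containing the offsets.

\begin{lem}\label{lem:loc}
The rates $q_p^I$ are $p$-admissible, with constants independent of $p$, $I$ and $\omega$. For $p>0$ the limit $\rho_k=\rho_k^p(\omega)=\lim_{I\uparrow\Z}h_k(q_p^I)/p$ exists and commutes with shifts of $\omega$. It satisfies $|\rho_k|\le C$, $\bE\rho_k=0$ and
\begin{align}
|h_k(q^I_p)/p-\rho_k|&\le C/\operatorname{dist}(k,\Z\setminus I),\label{eq:bdry}\\
|\rho_k(\omega)-\rho_k(\omega')|&\le C\sum_\nu\jb{k-\nu}^{-2}|\omega_\nu-\omega'_\nu|,\label{eq:lip}\\
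|\rho^p_k-\rho^{p'}_k|&\le Cp\qquad(0<p'\le p).\label{eq:pp}
\end{align}
\end{lem}
\begin{proof}
The functions $G,G',G''$ are $O(e^{-x/2})$, and we have $t_{ab}\ge c(a-b)^2$ and $\E\Xi_{ab}\le Cp|a-b|^\alpha$. Thus $q_0(a,b)=G(t_{ab})$ is symmetric and $O(e_{ab})$, and $q_p-q_0=O(pe_{ab})$. For neighbors, $t_{ab}+\Xi_{ab}\le C$ with probability at least $1/2$, which gives the lower bound $\delta$. This proves admissibility.

\emph{Adding a node.} Let $I'=I\cup\{v\}$ be an interval and $q'=q_p^{I'}$. The chain on $I'$, watched only while it is in $I$, has rates
\[
\tilde q(a,b)=q'(a,b)+\frac{q'(a,v)q'(v,b)}{\sum_xq'(v,x)},
\]
and $h_k(\tilde q)=h_k(q')$ for $k,k+1\in I$. The first term differs from $q_p^I(a,b)$ by one interferer, hence by $O(p\jb{a-v}^{-2}e_{ab})$. The second term is $O(\jb{a-v}^{-2}e_{ab})$, and it changes by $O(p\jb{a-v}^{-2}e_{ab})$ when $a$ and $b$ are exchanged. So $\tilde q$ is $p$-admissible with other fixed constants, and Lemma~\ref{lem:resp} gives
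\[
|h_k(q_p^{I'})-h_k(q_p^I)|\le Cp\jb{k-v}^{-2}.
\]
Summation over $v$ proves convergence and \eqref{eq:bdry}. For $I=\{1-\ell,\dots,\ell\}$, the reflection $i\mapsto1-i$ preserves the law of the deployment and changes the sign of $h_0$. Hence $\bE\rho_0=0$.

\emph{Moving nodes.} Let $\partial$ be the derivative in one coordinate of $\omega_\nu$. Then $|\partial r_{ab}|\le1$, and $\partial r_{ab}=0$ unless $\min(a,b)\le\nu\le\max(a,b)$. Therefore
\[
|\partial r_{ab}^\alpha|\le C|a-b|^{\alpha+1}\jb{a-\nu}^{-2},\qquad
\sum_{\mu\ne a}|\partial r_{a\mu}^{-\alpha}|\le C\jb{a-\nu}^{-2}.
\]
It follows that the symmetric array $\partial q_0$ is $O(\jb{a-\nu}^{-2}e_{ab})$, and that
\[
\partial(q_p-q_0)=\E\bigl[(G'(t+\Xi)-G'(t))\,\partial t+G'(t+\Xi)\,\partial\Xi\bigr]=O(p\jb{a-\nu}^{-2}e_{ab}).
\]
Change one $\omega_\nu$ at a time, apply Lemma~\ref{lem:resp} and let $I\uparrow\Z$. This gives \eqref{eq:lip}.

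\emph{Changing $p$.} The rate $q_p^I(a,b)$ is a polynomial in $p$. Its first and second derivatives are sums of expected first and second differences of $G(t_{ab}+\Xi_{ab})$ in the variables $\chi_\nu$. By the bounds on $G'$ and $G''$, both are $O(e_{ab})$. For rates $q$ and a vector $v$, define the normalized flux through the cut after $k$,
\begin{equation}\label{eq:flux}
\Phi_k(q,v)=\sum_{a\le k<b}\bigl(e^{v_a-v_k}q(a,b)-e^{v_b-v_k}q(b,a)\bigr).
\end{equation}
The measure $e^v$ is stationary if and only if all $\Phi_k$ vanish.

Let $V$ be the potential of $q_p^I$. Since $|V_a-V_k|\le Cp|a-k|$, Taylor's formula gives $\Phi_k(q^I_{sp},sV)=s\ell_k+O(s^2p^2)$ for $0\le s\le1$, with $\ell_k$ independent of $s$. The case $s=1$ shows $\ell_k=O(p^2)$. For $s=p'/p$ the flux is therefore $O(pp')$. We cancel it by increasing one of the two rates of $q_{p'}^I$ between $k$ and $k+1$ by $O(pp')$, which affects no other cut. The resulting rates are $p'$-admissible with other fixed constants and have potential $sV$. Lemma~\ref{lem:resp} yields $|h_k(q^I_{p'})-sh_k(q_p^I)|\le Cpp'$, and \eqref{eq:pp} follows.
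\end{proof}

We now use the classical martingale approximation, cf.\ \cite{Hannan}. Let $p=1/m$, let $\cF_\nu$ be generated by $(\omega_\mu)_{\mu\le\nu}$, and put
\[
D_\nu=\sum_{k\in\Z}\bigl(\bE[\rho_k|\cF_\nu]-\bE[\rho_k|\cF_{\nu-1}]\bigr),\qquad
X_j=\sum_{\nu=1}^{j-1}D_\nu,\qquad s_m^2=\bE D_0^2,\qquad\sigma_m=\frac{s_m}m .
\]
Conditional expectations are defined for every $\omega$ by integrating out the other coordinates. By \eqref{eq:lip} the $k$-th summand is $O(\jb{k-\nu}^{-2})$. So the $D_\nu$ are stationary martingale differences with $|D_\nu|\le C$.

\begin{lem}\label{lem:mart}
Let $J$ be an interval of $\ell\ge2$ integers. For every $\omega$, the sums $\sum_{\nu\in J}D_\nu$ and $\sum_{k\in J}\rho_k$ differ by at most $C\log\ell$. Each changes by at most $C\log\ell$ if $\omega$ is altered outside $J$. Moreover,
\begin{equation}\label{eq:approx}
\max_{1\le j\le n}|mV_j-X_j|\le C\log n .
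\end{equation}
\end{lem}
\begin{proof}
For $J=\{1,\dots,\ell\}$ the first sum equals $\sum_k(\bE[\rho_k|\cF_\ell]-\bE[\rho_k|\cF_0])$. By \eqref{eq:lip}, a term with $k\notin J$ has modulus at most $C\sum_{\nu\in J}\jb{k-\nu}^{-2}$. Since $\bE\rho_k=0$, a term with $k\in J$ differs from $\rho_k$ by at most $C\sum_{\nu\notin J}\jb{k-\nu}^{-2}$. Now $\sum_{k\in J,\,\nu\notin J}\jb{k-\nu}^{-2}\le C\log\ell$. This proves the first claim and, with \eqref{eq:lip}, the second. Summing \eqref{eq:bdry} gives \eqref{eq:approx}.
\end{proof}

\subsection{The asymmetries do not cancel}\label{app:nondeg}
\begin{lem}\label{lem:nondeg}
We have $\inf_{m\ge2}s_m>0$.
\end{lem}
\begin{proof}
For $g=(g_0,g_1,g_2)\in(0,\infty)^3$, place infinitely many nodes on a line with these headways repeated periodically. Let $q$ be their rates \eqref{eq:q}. With congruences modulo $3$, define a $3\times3$ matrix and its determinant at zero by
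\[
Q_{kj}(\lambda)=\sum_{a\le k<b}\bigl(e^{\lambda a}\ind(a\equiv j)q(a,b)-e^{\lambda b}\ind(b\equiv j)q(b,a)\bigr),\quad k,j\in\{0,1,2\},\qquad d(g,p)=\det Q(0).
\]
Let $\mathcal S$ be the support of the headway law. We proceed in four steps.

(i) \emph{If $g\in\mathcal S^3$ and $|d(g,1/m)|\ge\gamma/m$ with $\gamma>0$, then $s_m$ has a positive lower bound that depends on $g$ and $\gamma$ but not on $m$.}

Let $\omega^\circ$ have the periodic headways $g$, and let all its offsets equal one point of their support. Then $\rho_k(\omega^\circ)$ has period three. Let $\lambda$ be the mean of $p\rho_k(\omega^\circ)$ over a period, and let $v$ have increments $p\rho_k(\omega^\circ)$. By dominated convergence as $I\uparrow\Z$, all fluxes \eqref{eq:flux} of $v$ vanish. The periodic vector $e^{v_a-\lambda a}$ is thus a null vector of $Q(\lambda)$, so $\det Q(\lambda)=0$. We have $|\lambda|\le C$, and $\det Q$ is Lipschitz on bounded intervals, uniformly in $p$. Hence $|d(g,p)|\le C|\lambda|$, that is, $m|\lambda|\ge c\gamma$.

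Let $\ell$ be a multiple of three, and consider the event that $|\omega_\nu-\omega_\nu^\circ|\le\eta$ for $1\le\nu\le\ell$. On this event, \eqref{eq:lip} and Lemma~\ref{lem:mart} give
\[
|D_1+\dots+D_\ell|\ge c\gamma\ell-C\eta\ell-C\log\ell\ge1
\]
for suitable $\eta$ and $\ell$ depending only on $\gamma$. So $\ell s_m^2$ is at least the probability of the event, which is positive and independent of $m$.

(ii) \emph{The function $d$ is analytic in $g\in(0,\infty)^3$ and in complex $p$ with $|p|<1$.}

The Laplace transform of the Gamma law gives, as in \cite{TV},
\begin{equation}\label{eq:gen}
q(a,b)=\sum_{j=0}^{M-1}\frac{(-1)^j}{j!}\,\partial_u^j\bigl[e^{-uMt_{ab}}\Gamma_{ab}(u)\bigr]_{u=1},\qquad
\Gamma_{ab}(u)=\prod_{\nu\ne a,b}\Bigl(1-p+\frac{p}{(1+u\theta(r_{ab}/r_{a\nu})^\alpha)^M}\Bigr).
\end{equation}
In this step and the next, constants may depend on the triple under consideration. Let $g$ vary in a small complex neighborhood of a positive triple, let $u$ be close to $1$, and let $|p|\le1$. All distances are sums of headways, so they lie in a narrow sector around the positive axis. Hence $\operatorname{Re}(ut_{ab})\ge c(a-b)^2$, and $u(r_{ab}/r_{a\nu})^\alpha$ has positive real part. The $\nu$-th factor then differs from one by at most $C\min(1,|a-b|^\alpha/|a-\nu|^\alpha)$. So the product converges uniformly and $|\Gamma_{ab}(u)|\le e^{C|a-b|}$. By Cauchy's estimate in $u$, the series defining $Q(0)$ converge uniformly as well.

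(iii) \emph{None of the functions $d(\cdot,1/m)$, $m\ge2$, and $\partial_pd(\cdot,0)$ vanishes identically.}

Replace $g$ by $Rg$ and let $R\to\infty$. This leaves $\Gamma_{ab}$ unchanged and multiplies $t_{ab}$ by $R^\alpha$. By Leibniz' rule in \eqref{eq:gen}, uniformly in $|p|\le1$,
\[
q(a,b)/G(t_{ab})\to\Gamma_{ab}:=\Gamma_{ab}(1),\qquad|q(a,b)|\le e^{C|a-b|}G(t_{ab}).
\]
Divide row $k$ of $Q(0)$ by $G(t_{k,k+1})$. Every pair $a\le k<b$ other than $(k,k+1)$ has $t_{ab}-t_{k,k+1}\ge cR^\alpha(a-b)^2$. The total contribution of these pairs therefore tends to zero, and the normalized determinant converges to
\begin{equation}\label{eq:cycle}
\Gamma_{01}\Gamma_{12}\Gamma_{23}-\Gamma_{10}\Gamma_{21}\Gamma_{32}.
\end{equation}
Now take $g=(\tau^2,\tau,1)$ and let $\tau\to0$, so that the nodes form clusters of three at the integers. Put $w_j=1-p+p(1+\theta j^{-\alpha})^{-M}$. The three links behave as follows, uniformly in $|p|\le1$.
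\begin{itemize}
\item On the link $\{0,1\}$ all interferers are relatively far away, so $\Gamma_{01},\Gamma_{10}\to1$.
\item On the link $\{1,2\}$ only node $0$ matters. It is very close to node $1$, and about one link length away from node $2$. So $\Gamma_{12}\to1-p$ and $\Gamma_{21}\to w_1$.
\item The link $\{2,3\}$ becomes symmetric, with $\Gamma_{23},\Gamma_{32}\to(1-p)^2w_1^5\prod_{j\ge2}w_j^6$.
\end{itemize}
Thus \eqref{eq:cycle} tends to
\[
-p\,(1+\theta)^{-M}(1-p)^2w_1^5\prod_{j\ge2}w_j^6 .
\]
This function is nonzero for $0<p<1$, and its derivative at $p=0$ is nonzero. Both limits were uniform on the unit disc, so the derivatives at zero converge too. As the normalization does not depend on $p$, the claim follows.

(iv) The infinite compact set $\mathcal S$ has an accumulation point. By the identity theorem, applied to one variable at a time, none of the functions in (iii) vanishes on all of $\mathcal S^3$. For $p=0$ the rates are symmetric, so $Q(0)\one=0$ and $d(g,0)=0$. A triple in $\mathcal S^3$ with $\partial_pd(g,0)\ne0$ therefore satisfies the hypothesis of (i), with one $\gamma$, for all large $m$. Each of the finitely many remaining $m$ is handled by its own triple.
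\end{proof}

\subsection{Proof of Theorem~\ref{thm:pot}}\label{app:pot}
The bounds on $\sigma_m$ follow from $|D_0|\le C$ and Lemma~\ref{lem:nondeg}. By \eqref{eq:approx} we may work with $X$ in place of $mV$.

(a) We use the martingale invariance principle \cite{McLeish}. It states that a martingale array converges to $B$ if its increments tend to zero uniformly and its quadratic variation up to time $t$ tends to $t$ in probability. The increments of $X/(s_m\sqrt n)$ are $O(n^{-1/2})$. By \eqref{eq:lip}, altering $\omega_\mu$ changes $D_\nu$ by at most
\[
C\sum_k\min\bigl(\jb{k-\nu}^{-2},\jb{k-\mu}^{-2}\bigr)\le C\jb{\mu-\nu}^{-1}.
\]
By the Efron--Stein inequality, the variance of $\sum_{1\le\nu\le tn}D_\nu^2$ is at most
\[
C\sum_{\mu\in\Z}\Bigl(\sum_{\nu=1}^n\jb{\mu-\nu}^{-1}\Bigr)^2\le Cn\log^2n .
\]
Its mean is $\lfloor tn\rfloor s_m^2$, and $s_m\ge c$. This proves (a).

(b) The central limit theorem just proved holds along every sequence of frame lengths, hence uniformly in $m$. So $\bP(X_{j+\ell}-X_j\ge s_m\sqrt\ell/2)\ge1/4$ for all $m$ and all $\ell\ge C$. By Lemma~\ref{lem:mart}, altering the past changes this increment by at most $C\log\ell$. Therefore
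\begin{equation}\label{eq:rise}
\bP\bigl(X_{j+\ell}-X_j\ge c\sqrt\ell\ \big|\ \cF_{j-1}\bigr)\ge1/4\qquad(\ell\ge C).
\end{equation}
Call $j$ \emph{heavy} if $\pi_j\ge n^{-2}$. The other nodes have total weight at most $1/n$. By \eqref{eq:approx}, heavy nodes satisfy $X_j\ge\max_{i\le n}X_i-z$ with $z=Cm\log n$. Choose $\ell=\lceil Cz^2\rceil$ so that $c\sqrt\ell>2z$ in \eqref{eq:rise}.

Call $j$ a \emph{candidate} if $X_j\ge\max_{i\le j}X_i-z$, and say that it \emph{fails} if $X_{j+\ell}-X_j\le2z$. Heavy nodes are candidates. From the first heavy node on, every candidate $j\le n-\ell$ is within $2z$ of $\max_{i\le n}X_i$, and hence fails.

For fixed $i$, let $\tau_1$ be the first candidate $\ge i$, and let $\tau_{r+1}$ be the first candidate $\ge\tau_r+\ell$. We have $\{\tau_r=j\}\in\cF_{j-1}$. By \eqref{eq:rise}, the probability that $\tau_1,\dots,\tau_R$ exist and all fail is at most $(3/4)^R$. Take $R=\lceil8\log n\rceil$ and a union bound over $i\le n$. With probability tending to one, the heavy nodes are then covered by $R+1$ intervals of length $\ell$. This proves (b).

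(c) We indicate the frame length by a superscript. For $m'\ge m$, \eqref{eq:lip} and \eqref{eq:pp} give
\[
|D^m_\nu-D^{m'}_\nu|\le C\sum_k\min(1/m,\jb{k}^{-2})\le C/\sqrt m .
\]
So the $D_\nu^m$ converge uniformly to martingale differences $D_\nu^\infty$. Azuma's maximal inequality yields
\[
\bP\Bigl(\max_{j\le n}|X_j^m-X_j^\infty|>\eta\sqrt n\Bigr)\le2e^{-c\eta^2m}.
\]
This is summable in $m$. Given $\eta>0$, there is thus an $m_0$, independent of $n$, such that with probability at least $1-\eta$ all paths $X^m/\sqrt n$ with $m\ge m_0$ are within $2\eta$ of $X^{m_0}/\sqrt n$. The finitely many sequences with $m\le m_0$ are tight by (a). Since $\eta$ is arbitrary, the selected path is tight.

For the selected path and any $\gamma>0$ we also obtain
\[
\limsup_n\bP\bigl(H(X^{m_n(\omega)})\le\gamma\sqrt n\bigr)\le\eta+\bP\bigl(cH(B)\le\gamma+4\eta\bigr)+m_0\,\bP\bigl(cH(B)\le\gamma\bigr).
\]
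Brownian paths are monotone on no interval, so $H(B)>0$ almost surely. Let $\gamma\to0$ and then $\eta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:bounds}}\label{app:bounds}
The proof uses only that $q$ is admissible and that $\E L^W=(1-p)L$ with $p\le1/2$. Write $H=H(V)$. Let $(\cdot,\cdot)_\pi$ and $\|\cdot\|_\pi$ refer to $\ell^2(\pi)$, and put
\[
\cE(f)=\sum_{k<n}\pi_k(f_{k+1}-f_k)^2,\qquad U_a(f)=\sum_be_{ab}|f_a-f_b| .
\]

\emph{Four inequalities.} By stationarity,
\begin{equation}\label{eq:coer}
(f,Lf)_\pi=\tfrac12\sum_{a\ne b}\pi_aq(a,b)(f_a-f_b)^2\ge\tfrac\delta2\,\cE(f).
\end{equation}
Minkowski's inequality, which needs no assumption on the correlations, gives the first of the bounds
\begin{equation}\label{eq:noise}
\E(L^Wf)_a^2\le CU_a(f)^2,\qquad\sum_a\pi_aU_a(f)^2\le C\cE(f).
\end{equation}
For the second, write $f_a-f_b$ as a sum of increments, and use Cauchy--Schwarz and \eqref{eq:harnack}.

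Let $\ind_{>k}$ be the indicator of the sites beyond $k$. The number $(\ind_{>k},L\ind_{>l})_\pi$ equals $\sum_{a>k,\,b\le l}\pi_aq(a,b)$ if $k\ge l$, and $\sum_{a\le k,\,b>l}\pi_aq(a,b)$ otherwise. By \eqref{eq:harnack} it is at most $C\sqrt{\pi_k\pi_l}\,e^{-|k-l|}$. Expanding two vectors in these indicators and the constant vector, we obtain the sector condition
\begin{equation}\label{eq:sector}
|(f,Lf')_\pi|\le C\sqrt{\cE(f)\cE(f')}.
\end{equation}

Finally, let $J$ be a subinterval and let $j$ maximize $\pi$ on $J$. If $i\in J$ and $k$ lies between $i$ and $j$, then $\pi_i\le e^H\pi_k$. Cauchy--Schwarz gives
\begin{equation}\label{eq:poin}
\sum_{i\in J}\pi_i(f_i-f_j)^2\le|J|^2e^H\sum_{k,\,k+1\in J}\pi_k(f_{k+1}-f_k)^2 .
\end{equation}

\emph{Upper bound.} Expand $\E\|x-(\pi^Tx)\one-\varepsilon L^Wx\|_\pi^2$ and use \eqref{eq:coer} and \eqref{eq:noise}. For a suitable $\varepsilon_0$ and all $\varepsilon\le\varepsilon_0$ we get
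\begin{equation}\label{eq:energy}
\E\Var_\pi(x-\varepsilon L^Wx)\le\Var_\pi(x)-c\varepsilon\,\cE(x)\le\bigl(1-c\varepsilon n^{-2}e^{-H}\bigr)\Var_\pi(x),
\end{equation}
where the last step is \eqref{eq:poin}. For fixed $n$, the quantities $\Var_\pi(x)$ and $\|\Pi x\|^2$ are comparable. Hence $r_2(W,\varepsilon_0)^2\le1-cn^{-2}e^{-H}$.

\emph{Lower bound.} Let $\lambda_1,\dots,\lambda_{n-1}$ be the nonzero eigenvalues of $L$, with multiplicity and ordered by increasing modulus. By Jensen's inequality, $r_2\ge\max_l|1-\varepsilon(1-p)\lambda_l|$. Since $\operatorname{tr}L\ge n\delta$, the condition $r_2<1$ forces $\varepsilon(1-p)<2/\delta$. Therefore
\begin{equation}\label{eq:Tl}
T\ge c/|\lambda_1| .
\end{equation}
We estimate $K=\sum_l1/\lambda_l$ from both sides.

For $i<j$, let $\varphi_x$ be the probability that the chain started at $x$ hits $i$ before $j$, and put $\capa(i,j)=\pi_i(L\varphi)_i$. Two identities hold for every finite irreducible chain \cite{AF}. The mean commute time between $i$ and $j$ is $1/\capa(i,j)$, and $K$ is the mean hitting time between two independent $\pi$-distributed states. Together they give
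\begin{equation}\label{eq:kemeny}
K=\sum_{i<j}\frac{\pi_i\pi_j}{\capa(i,j)} .
\end{equation}
We have $\capa(i,j)=(f,L\varphi)_\pi$ for every $f$ with $f_i=1$ and $f_j=0$, including $f=\varphi$. So \eqref{eq:coer} and \eqref{eq:sector} imply $\capa(i,j)\le C\cE(f)$, cf.\ \cite{GL}. Choosing the increments of $f$ proportional to $1/\pi_k$ for $i\le k<j$, and zero otherwise, yields
\begin{equation}\label{eq:cap}
\frac1{\capa(i,j)}\ge c\sum_{k=i}^{j-1}\frac1{\pi_k}.
\end{equation}

Take $i_0\le k_0\le j_0$ attaining $H$. We may replace $i_0$ or $j_0$ by a global maximizer of $\pi$ on the same side of $k_0$. Then $\pi_{i_0}\pi_{j_0}/\pi_{k_0}=e^H\max_i\pi_i\ge e^H/n$. Let $w=\lfloor\eta n\rfloor\ge2$. At least $(w+1)w(w-1)$ triples of distinct nodes lie coordinatewise within $w$ of $(i_0,k_0,j_0)$, and sorting a triple preserves this property. So at least $c(\eta n)^3$ of them are increasing, and \eqref{eq:kemeny} and \eqref{eq:cap} give
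\begin{equation}\label{eq:Kl}
K\ge c\eta^3n^2e^{H-3\Omega_\eta}.
\end{equation}

For the upper estimate, let $0<\beta_1\le\dots\le\beta_{n-1}$ be the nonzero eigenvalues of $(L+L^*)/2$, which is self-adjoint on $\ell^2(\pi)$. Split the convoy into $j$ intervals of length at most $2n/j$, and pick a maximizer of $\pi$ in each. The vectors vanishing at these points form a subspace of codimension $j$. On it, \eqref{eq:poin} gives $\|f\|_\pi^2\le(2n/j)^2e^H\cE(f)$. By \eqref{eq:coer} and the min-max principle, $\beta_j\ge cj^2n^{-2}e^{-H}$.

On the complex vectors of $\pi$-mean zero, choose an orthonormal basis in which $L$ is triangular with diagonal $\lambda_1,\lambda_2,\dots$. The trace of $(L+L^*)/2$ over the first $l$ basis vectors is at least the sum of its $l$ smallest eigenvalues on this space. Hence
\[
l|\lambda_l|\ge\sum_{j\le l}\operatorname{Re}\lambda_j\ge\sum_{j\le l}\beta_j\ge cl^3n^{-2}e^{-H},
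\]
and so
\[
K\le\sum_l\min\Bigl(\frac1{|\lambda_1|},\frac{Cn^2e^H}{l^2}\Bigr)\le C\Bigl(\frac{n^2e^H}{|\lambda_1|}\Bigr)^{1/2}.
\]
Comparison with \eqref{eq:Kl} gives $1/|\lambda_1|\ge c\eta^6n^2e^{H-6\Omega_\eta}$, and \eqref{eq:Tl} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:time}}\label{app:time}
(a) Here $\Lambda_n=\sigma_m\sqrt n\to\infty$. By Theorem~\ref{thm:bounds},
\[
|\log(T/n^2)-H(V)|\le6\Omega_\eta+6\log(1/\eta)+C .
\]
By Theorem~\ref{thm:pot}(a), $\Omega_\eta/\Lambda_n$ tends to zero in probability as $n\to\infty$ and then $\eta\to0$. Moreover $H(V)/\Lambda_n\Rightarrow H(B)$. This proves the convergence.

The event $H(B)\ge h$ occurs exactly if, by time one, $B$ first falls $h$ below its running maximum and afterwards rises $h$ above its minimum since that moment. By the strong Markov property and L\'evy's theorem on reflected Brownian motion, the two durations are independent copies of the exit time of Brownian motion from $[-h,h]$. By scaling, for $s>0$,
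\[
\bE e^{-s/H(B)^2}=\cosh^{-2}\sqrt{2s}=4\sum_{j\ge1}(-1)^{j-1}j\,e^{-2j\sqrt{2s}} .
\]
The function $e^{-2j\sqrt{2s}}$ is the Laplace transform of the law with distribution function $\erfc(j\sqrt{2/t})$. Termwise inversion at $t=h^{-2}$ gives the stated formula.

(b) Now $\max_i|V_i|$ is bounded in probability. Apply Theorem~\ref{thm:bounds} with $\eta=1/2$.

(c) For fixed $n$ we have $|V_i|\le Cn/m$. So $mT\to\infty$ as $m\to\infty$, and the set of minimizers is finite and nonempty. By (b) with $m=\lceil\sqrt n\rceil$, the minimum divided by $n^{5/2}$ is bounded in probability.

Let $m$ be the smallest or the largest minimizer, and put $x=\sqrt n/m$. Fix $\zeta>0$. By Theorem~\ref{thm:pot}(c), we can choose first $\gamma>0$ and then $\eta>0$ such that $H(V)\ge2\gamma x$ and $6\Omega_\eta\le\gamma x$ hold with probability at least $1-\zeta$ for large $n$. On this event, Theorem~\ref{thm:bounds} gives
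\[
\frac{mT}{n^{5/2}}\ge c\eta^6\,\frac{e^{\gamma x}}x .
\]
The right side has a positive minimum in $x$, which proves the lower bound on $mT$. It tends to infinity as $x\to0$ and as $x\to\infty$. Since the left side is bounded in probability, $x=\Theta_P(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:value}}\label{app:value}
We first show that, for $W=Y$ or $W=Z$ and any fixed vector $f$,
\begin{equation}\label{eq:var}
\Var(\pi^TL^Wf)\le C\sum_a\pi_a^2U_a(f)^2\le C\max_a\pi_a\cdot\cE(f).
\end{equation}
For $Z$ the rows of $L^Z$ are independent, and \eqref{eq:noise} applies. For $Y$ they are independent given the slot choices $S$. This bounds the expected conditional variance in the same way.

It remains to bound the variance of $\E[\pi^TL^Yf\,|\,S]$. Altering $S_\nu$ changes $\E[Y_{ba}|S]$ by $O(\jb{a-\nu}^{-2}e_{ab})$. For $\nu\ne a,b$ this holds because at most one interferer is added or removed. For $\nu\in\{a,b\}$ it holds because $\E[Y_{ba}|S]\le G(t_{ab})$. By the Efron--Stein inequality and Young's convolution inequality, the variance in question is at most
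\[
C\sum_\nu\Bigl(\sum_a\jb{a-\nu}^{-2}\pi_aU_a(f)\Bigr)^2\le C\sum_a\pi_a^2U_a(f)^2 .
\]
This proves \eqref{eq:var}.

By \eqref{eq:energy} we have $\E\Var_\pi(x_k)\to0$ and $\varepsilon\sum_k\E\cE(x_k)\le C\Var_\pi(x_0)$. The martingale $\pi^Tx_k$ has increments $-\varepsilon\pi^TL^{W^{(k)}}x_k$. By \eqref{eq:var} it converges in mean square. All states converge to its limit $x_\infty$, and
\begin{equation}\label{eq:fluct}
\E(x_\infty-\pi^Tx_0)^2\le C\max_a\pi_a\cdot\Var_\pi(x_0).
\end{equation}

By the law of large numbers, the initial value of node $i$ is $i/n+o(1)$ uniformly in $i$, almost surely. It therefore suffices to study the measure that puts mass $\pi_i$ at $i/n$. By Theorem~\ref{thm:pot}(a) and Skorokhod's representation, we may assume that $\bar V/\Lambda_n\to B$ uniformly almost surely, where $\Lambda_n=\sigma_m\sqrt n$.

(a) Almost surely $B$ has a unique maximizer $t^*$, and $t^*$ has the arcsine law. Fix a neighborhood of $t^*$. On a smaller neighborhood, which contains a positive fraction of the nodes, $B$ exceeds all its values outside the first one by a positive margin. Since $\Lambda_n\to\infty$, the weight outside the first neighborhood tends to zero. Hence $\pi^Tx_0\Rightarrow t^*$ and $\Var_\pi(x_0)\to0$ in probability. Now apply \eqref{eq:fluct}.

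(b) Here $\bar V\to\Lambda B$ uniformly. Riemann sums give the stated limit for $\pi^Tx_0$, and $\max_a\pi_a\to0$. Again \eqref{eq:fluct} applies.

For $\Lambda=0$ the limit in (b) is $1/2$. For $\Lambda>0$ it is a continuous nonconstant functional of $B$, and thus non-degenerate, since Wiener measure has full support among the paths starting at zero. The last assertion follows by passing to subsequences along which $\Lambda_n$ converges in $[0,\infty]$. \qed

\subsection{Details on Remark~\ref{rem:main}}\label{app:rem}
(i) and (iv). For $\eta=2/n$ we have $\Omega_\eta\le C$, so the two bounds of Theorem~\ref{thm:bounds} differ by a factor $Cn^6$. Neither depends on $W$. The rates $(q(a,b)+q(b,a))/2$ and $\min(q(a,b),q(b,a))$ are admissible and symmetric. The proof of Theorem~\ref{thm:bounds} applies to them with $V=0$.

(ii) In units of the spacing, the distances from node $a$ to the other nodes are $1,\dots,a-1$ and $1,\dots,n-a$. For $a<b$, the lists of interferer distances at the two ends of the link therefore differ in at most $2(b-a)$ entries. Each of these is at least $\min(a,n-b+1)$. Hence
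\[
|q(a,b)-q(b,a)|\le C\bigl(\jb{a}^{-2}+\jb{n-a}^{-2}\bigr)e_{ab}.
\]
Comparing $q$ with its symmetrization by Lemma~\ref{lem:resp} gives $|h_k|\le C(\jb{k}^{-2}+\jb{n-k}^{-2})$. So $V$ is bounded, and the proof of Theorem~\ref{thm:bounds} gives the claim.

(iii) Absorb the factor $1-p$ into the gains, so that the mean update is $I_n-L'$ with $L'=\operatorname{diag}(\varepsilon_a)L$. If $r_2<1$, then $\operatorname{tr}L'\le2n$, and so $\varepsilon_a\le Cn$ for all $a$. The stationary law of $L'$ is $\pi'_a=\pi_a/(z\varepsilon_a)$ with a normalizing constant $z$. The jump chain is unchanged, so the capacities are $\capa(i,j)/z$.

We may assume $H(V)>0$. Let $i_0<k_0<j_0$ attain it, and let $j$ maximize $\pi'$. Choose $i\in\{i_0,j_0\}$ such that $k_0$ lies between $i$ and $j$, where $k_0=j$ is allowed. By \eqref{eq:kemeny}, \eqref{eq:cap} and \eqref{eq:harnack}, the nonzero eigenvalues $\lambda'_l$ of $L'$ satisfy
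\[
\sum_l\frac1{\lambda'_l}\ge\frac{\pi'_j\,\pi_i}{\varepsilon_i\capa(i,j)}\ge\frac{c\,\pi_i}{n^2\pi_{k_0}}\ge cn^{-2}e^{H(V)} .
\]
One of them therefore has modulus at most $Cn^3e^{-H(V)}$. Since $r_2\ge1-|\lambda'_l|$ for every $l$, the claim follows.

\end{document}
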